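\documentclass[11pt, oneside]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\Ex{{\mathbb E}}
\newcommand\Normal{{\mathcal N}}
\newcommand\cE{{\mathcal E}}
\newcommand\R{{\mathbb R}}
\newcommand\C{{\mathbb C}}
\newcommand\Z{{\mathbb Z}}
\newcommand\dto{\overset{d}{\to}}
\newcommand\bra[1]{\langle #1 \rangle}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the global limit theorems\\ for beta Laguerre ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider beta Laguerre ensembles of $N$ particles whose parameters satisfy $N/M \to \gamma \in (0,1]$ and $\beta N \to 2c \in (0,\infty]$. For $\gamma<1$, H.~D.~Trinh and K.~D.~Trinh showed that the empirical distribution converges almost surely, to the Marchenko--Pastur distribution if $c=\infty$ and to a measure of associated Laguerre polynomials if $c<\infty$. They also showed that the fluctuations around the mean are Gaussian for $C^1$ test functions with derivative of polynomial growth. We derive both theorems, for all these values of $c$ at once, from one integration by parts and finite dimensional linear algebra. Neither a matrix model nor a stochastic process is used. The argument also gives one formula for the limiting variance that holds in both regimes.
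\end{abstract}

\section{Introduction}

For $\beta>0$ and real $M>N-1$, the beta Laguerre ($\beta$-Laguerre) ensemble is the random point $\lambda=(\lambda_1,\dots,\lambda_N)$ of $(0,\infty)^N$ with density
\begin{equation}\label{density}
	\rho(\lambda) = \frac1Z \prod_{i<j}|\lambda_i-\lambda_j|^\beta \prod_{i=1}^N \lambda_i^{\alpha-1} e^{-\frac{\beta M}{2}\lambda_i},
	\qquad \alpha=\frac\beta2(M-N+1)>0 .
\end{equation}
We write $\bra{\mu,f}=\int f d\mu$ and study the empirical distribution and its fluctuations,
\[
	L_N=\frac1N\sum_{i=1}^N\delta_{\lambda_i},\qquad
	X_f=\sqrt\beta\,\bigg(\sum_{i=1}^N f(\lambda_i)-\Ex\bigg[\sum_{i=1}^N f(\lambda_i)\bigg]\bigg).
\]
Throughout, $M$ and $\beta$ depend on $N$, and as $N\to\infty$,
\begin{equation}\label{regime}
	N/M\to\gamma\in(0,1],\qquad \beta N\to 2c\in(0,\infty].
\end{equation}

When $\beta=1,2$ and $M$ is an integer, \eqref{density} describes the spectrum of a real or complex Gaussian sample covariance matrix. In these classical cases (see \cite{PS}), $X_f$ is asymptotically Gaussian for smooth $f$, and $L_N$ tends to the Marchenko--Pastur distribution, whose density is
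\[
	mp_\gamma(x)=\frac{\sqrt{(\lambda_+-x)(x-\lambda_-)}}{2\pi\gamma x},\qquad \lambda_-<x<\lambda_+,\quad \lambda_\pm=(1\pm\sqrt\gamma)^2 .
\]
Dumitriu and Edelman \cite{DE06} treated every fixed $\beta$, for polynomial $f$, by means of their tridiagonal model \cite{DE02}. At high temperature, that is, for $c<\infty$, the limiting density was computed in \cite{ABMV}. Trinh and Trinh \cite{TT} then proved both limit theorems for all $c\in(0,\infty]$, with $\gamma<1$ and with $C^1$ test functions.

Our purpose is to give a simpler proof of their two theorems. To state them, put $\theta=\gamma/c$, so that $\theta=0$ when $c=\infty$, and let
\begin{equation}\label{Jacobi}
	J=WW^t,\qquad
	W=\begin{pmatrix}
		1\\
		\sqrt{\gamma+\theta}&\sqrt{1+\theta}\\
		&\sqrt{\gamma+2\theta}&\sqrt{1+2\theta}\\
		&&\ddots&\ddots
	\end{pmatrix}.
\end{equation}
Let $\nu_{\gamma,c}$ be the spectral measure of $J$, the probability measure with moments $J^n(1,1)$. We will see that it exists, is unique, and has infinite support contained in $[0,\infty)$. For $c<\infty$, $J$ is the matrix displayed in \cite[Theorem~3.3]{TT}, and $\nu_{\gamma,c}$ is a dilation of the orthogonality measure of associated Laguerre polynomials (Model~II in \cite{ILV}).

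\begin{theorem}[Law of large numbers]\label{thm:LLN}
Assume \eqref{regime}, and let the ensembles be realized on one probability space in any way. Then $L_N$ converges weakly, almost surely,
\begin{itemize}
	\item[\rm(i)] to the Marchenko--Pastur distribution, which equals $\nu_{\gamma,\infty}$, if $\beta N\to\infty$;
	\item[\rm(ii)] to $\nu_{\gamma,c}$, if $\beta N\to2c\in(0,\infty)$.
\end{itemize}
In both cases, for every continuous $g$ of polynomial growth, $\bra{L_N,g}\to\bra{\nu_{\gamma,c},g}$ almost surely and $\Ex[\bra{L_N,g}]\to\bra{\nu_{\gamma,c},g}$.
\end{theorem}

Let $q_0,q_1,\dots$ be the orthonormal polynomials of the measure $x\,\nu_{\gamma,c}(dx)$.

\begin{theorem}[Central limit theorem]\label{thm:CLT}
Assume \eqref{regime}, and let $f\colon\R\to\R$ be a $C^1$ function such that $f'$ has polynomial growth.
\begin{itemize}
	\item[\rm(i)] For every $c\in(0,\infty]$, $X_f$ converges in distribution to $\Normal(0,\sigma_{f,c}^2)$, where
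	\begin{equation}\label{variance}
		\sigma_{f,c}^2=2\gamma\sum_{n=1}^\infty\frac1n\bra{\nu_{\gamma,c},xf'q_{n-1}}^2<\infty .
	\end{equation}
	\item[\rm(ii)] For $c=\infty$, with $\bar x=x-1-\gamma$ and $\bar y=y-1-\gamma$,
	\[
		\sigma_{f,\infty}^2=\frac1{2\pi^2}\int_{\lambda_-}^{\lambda_+}\!\!\int_{\lambda_-}^{\lambda_+}
		\left(\frac{f(y)-f(x)}{y-x}\right)^2
		\frac{4\gamma-\bar x\bar y}{\sqrt{4\gamma-\bar x^2}\sqrt{4\gamma-\bar y^2}}\,dx\,dy .
	\]
\end{itemize}
\end{theorem}

The proof in \cite{TT} starts from the tridiagonal model and the Dirichlet law of its spectral weights. It identifies $\nu_{\gamma,c}$ by a duality between $\beta$ and $4/\beta$. For the fluctuations it combines an expansion of the variance, a martingale central limit theorem (CLT) and Poincar\'e inequalities for chi distributions, and it takes the variance formula from the cases $\beta=1,2$. Later proofs of the high temperature CLT use beta Laguerre processes \cite{NTT}, transfer operators \cite{MM} or Bessel generating functions \cite{Xu}. They go further in other directions, but they concern polynomial test functions and do not treat general sequences with $\beta N\to\infty$.

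Here one operator does all the work. It is symmetric with respect to $\rho$, and it multiplies a homogeneous symmetric polynomial by its degree, up to terms of lower degree. In $N$ variables this triangular form gives a Poincar\'e inequality, and hence every estimate that we need. In one variable it gives approximate eigenfunctions, and hence the CLT together with its variance. The temperature enters the limit only through the number $\theta$, so the two regimes need no separate arguments.

The ingredients have been used before. The spectrum of the operator was found by Lassalle \cite{Lassalle} and Baker and Forrester \cite{BF}. The resulting spectral gap is noted in \cite{ChanAshing}, and for Gaussian beta ensembles in \cite{CL}, where the lowering of degrees is also pointed out. Moment recursions obtained by integration by parts are known as loop equations; see \cite{Johansson}, and \cite{FM} for high temperature. Normal approximation through approximate eigenfunctions is the form of Stein's method developed by Lambert, Ledoux and Webb \cite{LLW} and applied at high temperature in \cite{HL}. Grzybowski and Meckes \cite{GM} recognize such eigenfunctions by an orthogonality relation, as we do. That primitives of orthogonal polynomials diagonalize the high temperature covariance is due to Nakano, Trinh and Trinh \cite{NTT}. The final passage from polynomials to $C^1$ functions follows \cite{TT}. Our contribution is to show that the triangular form alone supplies what these methods require, uniformly in the range \eqref{regime}. No result of these papers is assumed.

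Section~2 introduces the operator and proves the Poincar\'e inequality. Theorem~\ref{thm:LLN} is proved in Section~3 and Theorem~\ref{thm:CLT} in Section~4.

\section{The Laguerre operator and moments}

\subsection{Integration by parts and a Poincar\'e inequality}

Write $\partial_i=\partial/\partial\lambda_i$ and define
\[
	AF=-\frac{2}{\beta M}\,\frac1\rho\sum_{i=1}^N\partial_i(\lambda_i\rho\,\partial_iF),\qquad
	\Gamma(F,G)=\frac2{\beta M}\sum_{i=1}^N\lambda_i\,\partial_iF\,\partial_iG .
\]
Inserting \eqref{density} gives
\begin{equation}\label{A}
	AF=\sum_i\lambda_i\partial_iF-\frac2{\beta M}\sum_i\big(\lambda_i\partial_i^2F+\alpha\,\partial_iF\big)
	-\frac2M\sum_{i<j}\frac{\lambda_i\partial_iF-\lambda_j\partial_jF}{\lambda_i-\lambda_j}.
\end{equation}
Let $F$ be a symmetric polynomial. Each numerator in the last sum changes sign when $\lambda_i$ and $\lambda_j$ are exchanged, so it is divisible by $\lambda_i-\lambda_j$. Thus $AF$ is again a symmetric polynomial. If $F$ is homogeneous of degree $n$, the first sum in \eqref{A} equals $nF$, and therefore
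\begin{equation}\label{triangular}
	AF=nF+(\text{a symmetric polynomial of degree less than }n).
\end{equation}

\begin{lemma}\label{lem:IBP}
Let $F$ be a symmetric polynomial, and let $G\colon\R^N\to\C$ be a $C^1$ function such that $G$ and $\nabla G$ have polynomial growth. Then
\begin{equation}\label{IBP}
	\Ex[G\,AF]=\Ex[\Gamma(F,G)] .
\end{equation}
In particular, $\Ex[AF]=0$.
\end{lemma}

\begin{proof}
Put $u_i=\lambda_i\rho\,G\,\partial_iF$. Since $(\Gamma(F,G)-G\,AF)\rho=\frac2{\beta M}\sum_i\partial_iu_i$ almost everywhere, it suffices to show that $\partial_iu_i$ has integral zero over $(0,\infty)^N$.

The function $|\partial_iu_i|$ is at most a polynomial times $\rho\,(1+\sum_{j\ne i}\lambda_i/|\lambda_i-\lambda_j|)$. This is integrable for all $\alpha,\beta>0$. Indeed, the exponential factor absorbs all polynomial growth, and in the coordinates $(\lambda_i,\lambda_j)=(rs,r(1-s))$ the singular factor is
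\[
	\lambda_i^{\alpha}\lambda_j^{\alpha-1}|\lambda_i-\lambda_j|^{\beta-1}d\lambda_id\lambda_j
	=r^{2\alpha+\beta-1}s^\alpha(1-s)^{\alpha-1}|2s-1|^{\beta-1}dr\,ds,
\]
with all exponents greater than $-1$. By Fubini's theorem we may integrate in $\lambda_i$ first. As a function of $\lambda_i$, $u_i$ is continuous, is $C^1$ outside a finite set, and tends to zero at $0$ and at $\infty$. Hence this integral vanishes.
\end{proof}

\begin{lemma}\label{lem:Poincare}
For every real symmetric polynomial $F$,
\[
	\Var[F]\le\Ex[\Gamma(F,F)],\qquad \Ex[(F-\Ex[F])^4]\le25\,\Ex[\Gamma(F,F)^2].
\]
\end{lemma}

\begin{proof}
We may assume that $\Ex[F]=0$. Consider the finite dimensional space of real symmetric polynomials of degree at most $\deg F$, with the inner product of $L^2(\rho)$. By \eqref{IBP}, $A$ is a symmetric operator on this space. By \eqref{triangular}, its matrix in a basis of homogeneous polynomials ordered by degree is triangular, with the degrees on the diagonal. So $0$ is a simple eigenvalue, belonging to the constants, and all other eigenvalues are at least $1$. As $F$ is orthogonal to the constants, $\Ex[F^2]\le\Ex[F\,AF]=\Ex[\Gamma(F,F)]$.

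Now apply this inequality to both $F$ and $F^2$. With $\Gamma=\Gamma(F,F)$,
\[
	\Ex[F^4]=\Ex[F^2]^2+\Var[F^2]\le\Ex[F^2]\,\Ex[\Gamma]+4\Ex[F^2\Gamma]\le5\,\Ex[F^4]^{1/2}\,\Ex[\Gamma^2]^{1/2}.\qedhere
\]
\end{proof}

\subsection{Moments}

Let $S_n=\bra{L_N,x^n}$, and put
\[
	\gamma_N=\frac NM,\qquad \theta_N=\frac2{\beta M}-\frac1M .
\]
By \eqref{regime}, $\gamma_N\to\gamma$ and $\theta_N\to\theta$. Take $F=S_n$ in \eqref{A}, where $n\ge1$. Since
\[
	\sum_{i\ne j}\frac{\lambda_i^n-\lambda_j^n}{\lambda_i-\lambda_j}=N^2\sum_{k=0}^{n-1}S_kS_{n-1-k}-nNS_{n-1},
\]
we obtain, on joining the term $k=0$ to the other multiples of $S_{n-1}$,
\begin{equation}\label{AS}
	\frac1nAS_n=S_n-\big(1+(n-1)\theta_N\big)S_{n-1}-\gamma_N\sum_{k=1}^{n-1}S_kS_{n-1-k}.
\end{equation}
Directly from the definitions we also have
\begin{equation}\label{Gamma}
	\Gamma(X_f,X_g)=2\gamma_N\bra{L_N,xf'g'}.
\end{equation}

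We will use two textbook facts on the moment problem; see \cite[Section~30]{Billingsley} and \cite[Chapter~2]{Akhiezer}.
\begin{itemize}
	\item[(M1)] A finite measure $\mu$ on $[0,\infty)$ with $\bra{\mu,e^{\delta x}}<\infty$ for some $\delta>0$ is determined by its moments, and polynomials are dense in $L^2(\mu)$.
	\item[(M2)] Suppose that every moment of a sequence of probability measures $\mu_N$ on $[0,\infty)$ has a finite limit. Then the limits are the moments of a probability measure $\mu$ on $[0,\infty)$. If $\mu$ is determined by its moments, then $\bra{\mu_N,g}\to\bra{\mu,g}$ for every continuous $g$ of polynomial growth.
\end{itemize}

\section{Convergence of the empirical distribution}

\subsection{Almost sure convergence of moments}

Define $m_0=1$ and
\begin{equation}\label{recursion}
	m_n=\big(1+(n-1)\theta\big)m_{n-1}+\gamma\sum_{k=1}^{n-1}m_km_{n-1-k},\qquad n\ge1 .
\end{equation}

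\begin{lemma}\label{lem:moments}
\begin{itemize}
	\item[\rm(i)] There is a constant $K$ such that $\Ex[S_n]\le K^nn!$ for all $n$ and $N$.
	\item[\rm(ii)] For every polynomial $p$, $\sup_N\Ex[X_p^4]<\infty$.
	\item[\rm(iii)] For every $n$, $S_n\to m_n$ almost surely and in $L^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $K\ge1$ be an upper bound for $\theta_N+\gamma_N$. The left side of \eqref{AS} has mean zero, and $S_kS_l\le S_{k+l}$ by H\"older's inequality. Hence
\[
	\Ex[S_n]\le\big(1+(n-1)(\theta_N+\gamma_N)\big)\Ex[S_{n-1}]\le Kn\,\Ex[S_{n-1}].
\]

(ii) Lemma~\ref{lem:Poincare}, \eqref{Gamma} and Jensen's inequality give $\Ex[X_p^4]\le100\gamma_N^2\Ex[\bra{L_N,x^2(p')^4}]$, which is bounded by (i).

(iii) We have $S_n-\Ex[S_n]=X_{x^n}/(\sqrt\beta N)$ and $\inf_N\beta N>0$. So (ii) gives
\[
	\Ex[(S_n-\Ex[S_n])^4]=O(N^{-2}).
\]
Thus $S_n-\Ex[S_n]\to0$ in $L^2$, and almost surely by the Borel--Cantelli lemma. In particular $\Ex[S_kS_l]-\Ex[S_k]\Ex[S_l]\to0$. Taking means in \eqref{AS}, we get $\Ex[S_n]\to m_n$ by induction on $n$.
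\end{proof}

\subsection{The limit distribution}

The recursion \eqref{recursion} is a Riccati equation for the generating function. We expand its solution in a continued fraction, an idea that goes back to Euler \cite{Euler}, and read the fraction as a sum over paths, as in \cite{Flajolet}.

\begin{lemma}\label{lem:Jacobi}
For every $n$, $m_n=J^n(1,1)$.
\end{lemma}

\begin{proof}
For $a,b>0$, let $\Phi_{a,b}(z)$ be the unique formal power series satisfying
\begin{equation}\label{Riccati}
	\Phi=1+az\Phi+\theta z^2\Phi'+bz\Phi(\Phi-1).
\end{equation}
By \eqref{recursion}, $\Phi_{1,\gamma}=\sum_nm_nz^n$. Define a power series $\Psi$ by $\Phi=\Phi_{a,b}=1/(1-az\Psi)$. Substitute $\Phi-1=az\Psi\Phi$ and $\Phi'=a(\Psi+z\Psi')\Phi^2$ into \eqref{Riccati} and divide by $az\Phi^2$. The result is
\[
	(\Psi-1)(1-az\Psi)=(b+\theta)z\Psi+\theta z^2\Psi',
\]
which is \eqref{Riccati} with $(a,b)$ replaced by $(b+\theta,a)$. Therefore
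\begin{equation}\label{fraction}
	\Phi_{a,b}=\frac1{1-az\,\Phi_{b+\theta,a}}\qquad(a,b>0).
\end{equation}
By induction on the order of the coefficients, only one family of power series satisfies \eqref{fraction}.

Give the successive edges of the path graph on $\{0,1,2,\dots\}$ the weights
\[
	\sqrt a,\quad\sqrt{b+\theta},\quad\sqrt{a+\theta},\quad\sqrt{b+2\theta},\quad\sqrt{a+2\theta},\quad\dots,
\]
and weight a walk by the product over its steps. Form the series whose $n$th coefficient is the total weight of the walks of length $2n$ from $0$ to $0$. Removing the vertex $0$ leaves the weighted graph for $(b+\theta,a)$. Cutting a walk at its returns to $0$ therefore shows that these series satisfy \eqref{fraction}, so they are the $\Phi_{a,b}$. For $(a,b)=(1,\gamma)$ the total weight is $(WW^t)^n(1,1)$: the vertices $2k-2$ and $2k-1$ stand for the $k$th row and the $k$th column of $W$.
\end{proof}

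\begin{proof}[Proof of Theorem~{\rm\ref{thm:LLN}}]
Let $\bar L_N=\Ex[L_N]$ be the mean measure. By Lemma~\ref{lem:moments} its moments converge to $m_n$, and $m_n\le K^nn!$. By (M2), the $m_n$ are the moments of a probability measure on $[0,\infty)$. This measure integrates $e^{\delta x}$ for $\delta<1/K$, so it is unique by (M1), and it is $\nu_{\gamma,c}$ by Lemma~\ref{lem:Jacobi}. All the convergence statements now follow from (M2), applied to $\bar L_N$, and to $L_N$ on the almost sure event that $S_n\to m_n$ for all $n$.

It remains to recognize $\nu_{\gamma,\infty}$. Under the substitution $x=1+\gamma+2\sqrt\gamma\cos t$,
\begin{equation}\label{semicircle}
	x\,mp_\gamma(x)\,dx\quad\text{becomes}\quad\frac2\pi\sin^2t\,dt\quad\text{on }(0,\pi).
\end{equation}
So for small real $z$, the generating function of the moments of $mp_\gamma$ is $1+zH$, where, with $u=1-(1+\gamma)z$,
\[
	H=\frac2\pi\int_0^\pi\frac{\sin^2t\,dt}{u-2\sqrt\gamma\,z\cos t}=\frac2{u+\sqrt{u^2-4\gamma z^2}} .
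\]
Hence $uH=1+\gamma z^2H^2$. This is \eqref{Riccati} for $\Phi=1+zH$ and $(a,b,\theta)=(1,\gamma,0)$, so $mp_\gamma$ has the moments of $\nu_{\gamma,\infty}$.
\end{proof}

Since the entries of $J$ next to the diagonal are positive, $\bra{\nu_{\gamma,c},p^2}=\|p(J)e_1\|^2>0$ for every real polynomial $p\ne0$, where $e_1=(1,0,0,\dots)^t$. Thus $\nu_{\gamma,c}$ has infinite support, and the polynomials $q_n$ are well defined.

\section{Gaussian fluctuations}

Put
\[
	\cE(f,g)=2\gamma\bra{\nu_{\gamma,c},xf'g'},
\]
and for $n\ge1$ let $P_n$ be a primitive of $q_{n-1}/\sqrt{2\gamma}$. The $P_n$ are orthonormal for $\cE$, so \eqref{variance} and Bessel's inequality give
\begin{equation}\label{Bessel}
	\sigma_{f,c}^2=\sum_{n=1}^\infty\frac1n\cE(f,P_n)^2\le\cE(f,f).
\end{equation}
In particular $f\mapsto\sigma_{f,c}$ is a finite seminorm on the test functions of Theorem~\ref{thm:CLT}.

\subsection{Polynomial test functions}

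For random variables depending on $N$, write $Y\approx Y'$ if $Y-Y'\to0$ in $L^2$. For polynomials $h$ and $p$, it follows from \eqref{Gamma}, Lemma~\ref{lem:moments}(iii) and \eqref{IBP} that
\begin{equation}\label{Gamma-limit}
	\Gamma(X_h,X_p)\approx\cE(h,p),\qquad \Ex[X_p\,AX_h]\to\cE(h,p).
\end{equation}

\begin{lemma}\label{lem:eigen}
For every $n\ge1$, $AX_{P_n}\approx nX_{P_n}$.
\end{lemma}

\begin{proof}
Since $\sqrt\beta N\to\infty$, parts (ii) and (iii) of Lemma~\ref{lem:moments} give
\begin{align*}
	\sqrt\beta N\big(S_kS_l-\Ex[S_kS_l]\big)
	&=\Ex[S_l]X_{x^k}+\Ex[S_k]X_{x^l}+\frac{X_{x^k}X_{x^l}-\Ex[X_{x^k}X_{x^l}]}{\sqrt\beta N}\\
	&\approx m_lX_{x^k}+m_kX_{x^l}.
\end{align*}
Subtract from \eqref{AS} its mean and multiply by $n\sqrt\beta N$. We find that $AX_p\approx X_{\Lambda p}$ for every polynomial $p$, where $\Lambda$ is the linear map, independent of $N$, given by $\Lambda1=0$ and
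\[
	\Lambda x^n=nx^n-n\big(1+(n-1)\theta\big)x^{n-1}-n\gamma\sum_{k=1}^{n-1}\big(m_{n-1-k}\,x^k+m_k\,x^{n-1-k}\big).
\]
This map is triangular with the distinct diagonal entries $0,1,2,\dots$. So for each $n\ge1$ there is a polynomial $R_n$ of degree $n$ with $\Lambda R_n=nR_n$, and then $AX_{R_n}\approx nX_{R_n}$.

By \eqref{Gamma-limit} and Lemma~\ref{lem:moments}(ii), for $k,n\ge1$ the sequence $\Ex[X_{R_k}X_{R_n}]$ converges to $\cE(R_k,R_n)/n$. By symmetry it also converges to $\cE(R_k,R_n)/k$. Hence $\cE(R_k,R_n)=0$ for $k\ne n$. In other words, $R_1',R_2',\dots$ are orthogonal polynomials for $x\,\nu_{\gamma,c}(dx)$. Thus $P_n$ is a multiple of $R_n$ plus a constant, and $X_{P_n}$ is the same multiple of $X_{R_n}$.
\end{proof}

\begin{theorem}\label{thm:polynomial}
Under \eqref{regime}, $X_p\dto\Normal(0,\sigma_{p,c}^2)$ for every real polynomial $p$.
\end{theorem}

\begin{proof}
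Up to a constant, $p$ is the finite sum $\sum_n\cE(p,P_n)P_n$. Let $h=\sum_nn^{-1}\cE(p,P_n)P_n$. Then $X_p\approx AX_h$ by Lemma~\ref{lem:eigen}, and $\cE(h,p)=\sigma_{p,c}^2$. Let $\varphi_N(t)=\Ex[e^{itX_p}]$. Using \eqref{IBP} with $G=e^{itX_p}$ and then \eqref{Gamma-limit}, we get, uniformly for bounded $t$,
\begin{align*}
	\varphi_N'(t)&=i\,\Ex[e^{itX_p}AX_h]+o(1)\\
	&=-t\,\Ex[e^{itX_p}\,\Gamma(X_h,X_p)]+o(1)=-t\sigma_{p,c}^2\,\varphi_N(t)+o(1).
\end{align*}
So the derivative of $e^{\sigma_{p,c}^2t^2/2}\varphi_N(t)$ tends to zero locally uniformly. As $\varphi_N(0)=1$, it follows that $\varphi_N(t)\to e^{-\sigma_{p,c}^2t^2/2}$ for every $t$.
\end{proof}

\subsection{$C^1$ test functions}

\begin{lemma}\label{lem:C1}
Let $f$ be as in Theorem~{\rm\ref{thm:CLT}}. Then for every $N$,
\begin{equation}\label{Poincare-C1}
	\Ex[X_f^2]\le2\gamma_N\bra{\bar L_N,x(f')^2}.
\end{equation}
\end{lemma}

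\begin{proof}
For polynomials this is Lemma~\ref{lem:Poincare} combined with \eqref{Gamma}. Fix $N$. The measure $\mu=x\bar L_N(dx)+e^{-x}dx$ on $[0,\infty)$ has an exponential moment by Lemma~\ref{lem:moments}(i). By (M1) there are polynomials $p_k$ with $p_k(0)=f(0)$ and $p_k'\to f'$ in $L^2(\mu)$. The first part of $\mu$ makes the right side of \eqref{Poincare-C1} for $p_k$ converge to that for $f$. The second part makes $p_k\to f$ pointwise on $[0,\infty)$. If $\tilde\lambda$ is an independent copy of $\lambda$, then
\[
	\Ex[X_f^2]=\frac\beta2\,\Ex\bigg[\Big(\sum_i\big(f(\lambda_i)-f(\tilde\lambda_i)\big)\Big)^2\bigg],
\]
and likewise for $p_k$. Fatou's lemma gives $\Ex[X_f^2]\le\liminf_k\Ex[X_{p_k}^2]$, which proves \eqref{Poincare-C1}.
\end{proof}

\begin{remark}
Equality holds in \eqref{Poincare-C1} for $f(x)=x$, because $AX_x=X_x$ by \eqref{AS}. So the constant $2$ is optimal. The corresponding inequality in \cite[Theorem~4.10]{TT} has the constant $4$.
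\end{remark}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:CLT}}]
(i) Let $\delta>0$. By (M1), applied to $x\,\nu_{\gamma,c}(dx)$, there is a polynomial $p$ with $\cE(f-p,f-p)\le\delta^2$. Then $|\sigma_{f,c}-\sigma_{p,c}|\le\delta$ by \eqref{Bessel}. Moreover, Lemma~\ref{lem:C1} and Theorem~\ref{thm:LLN} give
\[
	\limsup_{N\to\infty}\Ex[(X_f-X_p)^2]\le\cE(f-p,f-p)\le\delta^2 .
\]
By Theorem~\ref{thm:polynomial}, therefore,
\[
	\limsup_{N\to\infty}\Big|\Ex[e^{itX_f}]-e^{-\sigma_{f,c}^2t^2/2}\Big|
	\le|t|\delta+\Big|e^{-\sigma_{p,c}^2t^2/2}-e^{-\sigma_{f,c}^2t^2/2}\Big|\le2|t|\delta .
\]
Since $\delta$ is arbitrary, (i) follows.

(ii) Let $c=\infty$ and $x=1+\gamma+2\sqrt\gamma\cos t$. The function $g(t)=f(x)$ is even and $2\pi$-periodic, with Fourier coefficients $\hat g_n=\frac1\pi\int_0^\pi g(t)\cos nt\,dt$. By \eqref{semicircle}, $q_{n-1}(x)=\sin nt/\sin t$, and
\[
	\bra{\nu_{\gamma,\infty},xf'q_{n-1}}=-\frac1{\pi\sqrt\gamma}\int_0^\pi g'(t)\sin nt\,dt=\frac{n\,\hat g_n}{\sqrt\gamma}.
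\]
Thus $\sigma_{f,\infty}^2=\sum_{n\in\Z}|n|\hat g_n^2$. Parseval's identity gives
\[
	\frac1{2\pi}\int_{-\pi}^\pi\big(g(t+u)-g(t)\big)^2dt=\sum_{n\in\Z}\hat g_n^2\,|e^{inu}-1|^2,\qquad
	\frac1{2\pi}\int_{-\pi}^\pi\frac{|e^{inu}-1|^2}{|e^{iu}-1|^2}\,du=|n| .
\]
Together these yield Douglas' classical formula, which is the first equality in
\begin{align*}
	\sigma_{f,\infty}^2&=\frac1{4\pi^2}\int_{-\pi}^\pi\int_{-\pi}^\pi\frac{(g(s)-g(t))^2}{2-2\cos(s-t)}\,ds\,dt\\
	&=\frac1{2\pi^2}\int_0^\pi\!\!\int_0^\pi\big(g(s)-g(t)\big)^2\frac{1-\cos s\cos t}{(\cos s-\cos t)^2}\,ds\,dt .
\end{align*}
The second equality holds because $g$ is even and
\[
	\frac1{2-2\cos(s-t)}+\frac1{2-2\cos(s+t)}=\frac{1-\cos s\cos t}{(\cos s-\cos t)^2}.
\]
The substitution $\bar x=2\sqrt\gamma\cos t$, $\bar y=2\sqrt\gamma\cos s$ turns the last integral into the one in the statement.
\end{proof}

\begin{thebibliography}{99}

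\bibitem{Akhiezer}
Akhiezer, N.I.: The Classical Moment Problem and Some Related Questions in Analysis. Oliver \& Boyd (1965)

\bibitem{ABMV}
Allez, R., Bouchaud, J.P., Majumdar, S.N., Vivo, P.: Invariant $\beta$-Wishart ensembles, crossover densities and asymptotic corrections to the Mar\v{c}enko--Pastur law. J. Phys. A \textbf{46}, 015001 (2013)

\bibitem{BF}
Baker, T.H., Forrester, P.J.: The Calogero--Sutherland model and generalized classical polynomials. Comm. Math. Phys. \textbf{188}, 175--216 (1997)

\bibitem{Billingsley}
Billingsley, P.: Probability and Measure, 3rd edn. Wiley (1995)

\bibitem{CL}
Chafa\"{\i}, D., Lehec, J.: On Poincar\'e and logarithmic Sobolev inequalities for a class of singular Gibbs measures. arXiv:1805.00708

\bibitem{ChanAshing}
Chan-Ashing, S.: On the cutoff phenomenon for Dyson--Laguerre processes. arXiv:2509.19798

\bibitem{DE02}
Dumitriu, I., Edelman, A.: Matrix models for beta ensembles. J. Math. Phys. \textbf{43}, 5830--5847 (2002)

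\bibitem{DE06}
Dumitriu, I., Edelman, A.: Global spectrum fluctuations for the $\beta$-Hermite and $\beta$-Laguerre ensembles via matrix models. J. Math. Phys. \textbf{47}, 063302 (2006)

\bibitem{Euler}
Euler, L.: An essay on continued fractions (translated by M.F. Wyman and B.F. Wyman). Math. Systems Theory \textbf{18}, 295--328 (1985)

\bibitem{Flajolet}
Flajolet, P.: Combinatorial aspects of continued fractions. Discrete Math. \textbf{32}, 125--161 (1980)

\bibitem{FM}
Forrester, P.J., Mazzuca, G.: The classical $\beta$-ensembles with $\beta$ proportional to $1/N$: from loop equations to Dyson's disordered chain. J. Math. Phys. \textbf{62} (2021). arXiv:2102.09201

\bibitem{GM}
Grzybowski, D., Meckes, M.: Stein's method, Markov processes, and linear eigenvalue statistics of random matrices. arXiv:2509.25451

\bibitem{HL}
Hardy, A., Lambert, G.: CLT for circular beta-ensembles at high temperature. arXiv:1909.01142

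\bibitem{ILV}
Ismail, M.E.H., Letessier, J., Valent, G.: Linear birth and death models and associated Laguerre and Meixner polynomials. J. Approx. Theory \textbf{55}, 337--348 (1988)

\bibitem{Johansson}
Johansson, K.: On fluctuations of eigenvalues of random Hermitian matrices. Duke Math. J. \textbf{91}, 151--204 (1998)

\bibitem{LLW}
Lambert, G., Ledoux, M., Webb, C.: Quantitative normal approximation of linear statistics of $\beta$-ensembles. Ann. Probab. \textbf{47}, 2619--2685 (2019)

\bibitem{Lassalle}
Lassalle, M.: Polyn\^omes de Laguerre g\'en\'eralis\'es. C. R. Acad. Sci. Paris S\'er. I Math. \textbf{312}, 725--728 (1991)

\bibitem{MM}
Mazzuca, G., Memin, R.: CLT for $\beta$ ensembles at high-temperature, and for integrable systems: a transfer operator approach. arXiv:2304.10323

\bibitem{NTT}
Nakano, F., Trinh, H.D., Trinh, K.D.: Limit theorems for moment processes of beta Dyson's Brownian motions and beta Laguerre processes. arXiv:2103.09980

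\bibitem{PS}
Pastur, L., Shcherbina, M.: Eigenvalue Distribution of Large Random Matrices. American Mathematical Society (2011)

\bibitem{TT}
Trinh, H.D., Trinh, K.D.: Beta Laguerre ensembles in global regime. Osaka J. Math. \textbf{58}, 435--450 (2021). Theorem numbers refer to arXiv:1907.12267

\bibitem{Xu}
Xu, J.: Central limit theorem for continuous $N$-particle systems in fixed- and high-temperature: single level. arXiv:2610.27166

\end{thebibliography}

\end{document}
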